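\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Ex{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\diam{\mathrm{diam}}
\newcommand\dis{\mathrm{dis}}
\newcommand\cfunc{\mathfrak{C}}
\newcommand\hfunc{\mathfrak{H}}
\newcommand\rfunc{\mathfrak{R}}
\newcommand\sfunc{\mathfrak{S}}
\newcommand\minj{\underline{\mathcal M}^{inj}}
\newcommand\mgen{\underline{\mathcal M}^{gen}}
\newcommand\many{\underline{\mathcal M}}
\newcommand\catc{\underline{\mathcal C}^{ran}}
\newcommand\catp{\underline{\mathcal P}^{ran}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

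\begin{document}

\title{Random clustering functors and the chaining effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A clustering scheme is functorial, in the sense of Carlsson and M\'emoli, if
adding points or shrinking distances can only merge clusters. A scheme that
always keeps close pairs together must keep long chains together too, and the
usual way around this is to randomize. We ask how much of the benefit of
randomization survives functoriality, once refinement of partitions is replaced
by stochastic domination.

For general distance non-increasing maps none survives: every random clustering
functor is single linkage at a random scale. For injective maps, a chain of
length $k$ and width $m$ can be broken at most $O(k^{1/m})$ times as often as a
single link, and this is attained. On graphs of bounded degree, no functor does
more than polynomially better than Bernoulli percolation.

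It follows that the optimal distortion of a functorial random dendrogram on $n$
points is $\Theta(n/\log n)$, against $\Theta(\log n)$ without functoriality and
$n-1$ without randomness. The optimal order is achieved by growing balls around
the data points at independent uniform speeds.
\end{abstract}

\maketitle

\section{Introduction}

Two things are commonly expected of a clustering method: nearby points should
share a cluster, and distant points should not. A long string of closely spaced
points shows that these demands conflict. Single linkage meets the first and
gives up the second. This failure is known as the \emph{chaining effect}.

The axiomatic theory of clustering nevertheless favors single linkage. Following
Kleinberg's impossibility theorem \cite{kleinberg}, Carlsson and M\'emoli
\cite{cm-jmlr,cm} proposed that a scheme be \emph{functorial}, meaning that
distance non-increasing maps between data sets carry clusters into clusters.

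\begin{theorem}[{\cite[Theorem 6.4]{cm}}]\label{thm:cm}
Let $\delta>0$. A scheme that is functorial for all distance non-increasing maps,
and keeps a two-point space together exactly when its diameter is at most
$\delta$, is single linkage at scale $\delta$.
\end{theorem}

They also showed that functoriality for injective maps alone leaves room for
schemes that are sensitive to density. Those schemes resist thin chains by giving
up the first demand, since they do not join an isolated pair of close points.

The theory of metric embeddings resolves the conflict differently. If a chain is
broken at a random place, then its ends are separated although each link is
likely to survive. Bartal \cite{bartal} developed this idea for arbitrary metric
spaces, and Fakcharoenphol, Rao and Talwar found its optimal form.

\begin{theorem}[\cite{frt}]\label{thm:frt}
Every $n$-point metric space $(X,d_X)$ carries a random dendrogram whose merge
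heights $h$ satisfy $h\geq d_X$ and $\Ex h\leq O(\log n)\,d_X$.
\end{theorem}

For deterministic dendrograms the best factor is $n-1$. This paper asks whether
the two approaches can be combined: \emph{can a randomized clustering scheme be
functorial and still break chains?}

\subsection{Overview of methods and results}
We call a randomized scheme functorial if, for every morphism $f:X\to Y$, the
outputs on $X$ and $Y$ can be coupled so that $f$ carries clusters into clusters.
As in \cite{cm}, the morphisms are either all distance non-increasing maps (the
category $\mgen$) or the injective ones (the category $\minj$).

On $\mgen$ we classify all such schemes. Each is single linkage with a random
threshold or, in the hierarchical case, with a random change of scale (Theorems
\ref{thm:gen} and \ref{thm:gen-h}).

On $\minj$ there are new examples, such as percolation. Suppose that a functor
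separates points at distance at most $\delta$ with probability at most $\eps$,
and consider a chain of $k$ steps of size $\delta$, with $m$ points at each
stage. We prove that its ends are separated with probability $O(k^{1/m}\eps)$,
and that this is sharp up to an absolute constant whenever the bound is below $1$
(Theorem \ref{thm:chain}). So a chain of width $\log k$ is as hard to break as one
link. The same is true of the planar grid, and for graphs of bounded degree we
characterize when it happens (Theorem \ref{thm:perc}).

These estimates determine the least distortion with which expected merge heights
can approximate all $n$-point metrics.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Random dendrograms & Optimal distortion & Source\\ \hline
no functoriality & $\Theta(\log n)$ & \cite{frt,llr}\\
functorial on $\mgen$ & $n-1$ & Corollary \ref{cor:gen}\\
functorial on $\minj$ & $\Theta(n/\log n)$ & Theorem \ref{thm:main}
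\end{tabular}
\end{center}

The last line is our main result. Its lower bound holds for $n$ equally spaced
points on a line, and uses only bijective morphisms. We also consider the weaker
requirement that only the \emph{expected} merge heights be monotone. The optimal
distortion is then still polynomial, with an exponent between $0.16$ and $2/3$
that we do not determine (Theorem \ref{thm:mean}).

A functor need not be local or involve any independent choices, so percolation
arguments do not apply to it directly. We get around this with test spaces. A
disjoint union of edges, or of short paths, maps into the data in many ways, and
the functor has to cut it without knowing which map will be used. Choosing the
map at random supplies enough independence for a Peierls-type union bound (Lemma
\ref{lem:test}).

Two earlier lines of work are closest to ours. Culbertson, Guralnik and Stiller
\cite{cgs} relax chaining by letting clusters overlap, and prove that there is no
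functorial projection onto cut metrics or tree metrics. Theorem \ref{thm:mean}
shows that even approximation by cut metrics must lose a power of $n$. Coester
and Huang \cite{ch} study random dendrograms whose heights may only decrease as
points arrive, and achieve distortion $O(\log^2 n)$. That condition compares
spaces along one sequence, and the output may depend on the order of arrival.
They also prove a linear lower bound when points may depart and heights still may
not increase. Functoriality does not impose this, and functors do beat the linear
bound.

\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes notation, and Sections \ref{sec:cats} and
\ref{sec:functors} define random clustering functors. The test space lemma is in
Section \ref{sec:test}. Section \ref{sec:standard} treats partitions and Section
\ref{sec:hier} treats dendrograms. Section \ref{sec:disc} lists what remains open.

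\section{Preliminaries}\label{sec:prelim}

All metric spaces are finite, and $\mathcal M_n$ is the collection of those with
$n$ points. The space $\Delta_k(\delta)$ has $k$ points at mutual distance
$\delta$. Given a partition, we write $a\sim b$ if $a$ and $b$ share a block, and
otherwise say that the pair $\{a,b\}$ is \emph{cut}. A set of pairs is cut if each
of its members is.

We allow ultrametrics to vanish on pairs of distinct points. An ultrametric $h$
is then the same thing as a dendrogram, whose partition at level $r$ is given by
the relation $h\leq r$. For a symmetric function $W\geq0$ on $X\times X$ that
vanishes on the diagonal, let
\[
\mathcal U(W)(x,y)=\min\Big\{\max_i W(x_{i-1},x_i):\ x=x_0,x_1,\dots,x_k=y\Big\}.
\]
The single linkage ultrametric is $u_X=\mathcal U(d_X)$, and $\rfunc_\delta$ is
the scheme given by the relation $u_X\leq\delta$. For $X\in\mathcal M_n$ we have
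$u_X\leq d_X\leq(n-1)u_X$.

Call a pair of distinct points $a,b$ \emph{tight} if $d_X(a,b)=u_X(a,b)$. The
edges of a minimum spanning tree are tight. Hence any two distinct points $x,y$
are joined by a sequence of tight pairs, the longest of which has length
$u_X(x,y)$.

\section{Categories}\label{sec:cats}

The input categories are those of \cite{cm}. Their objects are the finite metric
spaces. The morphisms of $\mgen$ are the maps $f:X\to Y$ with
$d_Y(f(a),f(b))\leq d_X(a,b)$ for all $a,b$, and those of $\minj$ are the
injective maps with this property.

\begin{definition}[\bf Random partitions]
An object of $\catc$ is a finite set $X$ with the law of a random partition of
$X$. A map $f:X\to Y$ is a morphism if the two laws have a coupling under which,
almost surely, $a\sim b$ implies $f(a)\sim f(b)$ for all $a,b\in X$.
\end{definition}

\begin{definition}[\bf Random dendrograms]
An object of $\catp$ is a finite set $X$ with the law of a random ultrametric
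$h_X$. A map $f:X\to Y$ is a morphism if the two laws have a coupling under which,
almost surely, $h_Y(f(a),f(b))\leq h_X(a,b)$ for all $a,b\in X$.
\end{definition}

Morphisms compose because couplings can be glued along a common marginal. On
point masses these are the morphisms of partitions and dendrograms used in
\cite{cm}.

\section{Functors and functoriality}\label{sec:functors}

\begin{definition}
Let $\many$ be $\mgen$ or $\minj$. A \textbf{random clustering functor} is a
functor $\cfunc:\many\to\catc$ that leaves underlying sets and maps unchanged. We
write $\Prob_X$ for the law it assigns to $X$. A \textbf{random hierarchical
functor} $\hfunc:\many\to\catp$ is defined in the same way, and we write $h_X$ for
its output.
\end{definition}

A mixture of such functors, with weights that do not depend on the input, is
again one.

\begin{example}[\bf Percolation]\label{ex:perc}
Join the pairs of $X$ at distance at most $1$, delete some of these edges, and
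take connected components. In the scheme $\mathfrak B_p$ the edges are deleted
independently with probability $p$. In the scheme $\mathfrak W_p$ the points are
declared weak independently with probability $\sqrt p$, and an edge is deleted
when both of its ends are weak. Both schemes are functors on $\minj$, since
independent labels remain independent when pulled back along an injection.
\end{example}

\begin{example}[\bf Random speeds]\label{ex:speeds}
Let $(\xi_z)_{z\in X}$ be independent and uniform on $(0,1)$, and put
\[
h_X=\mathcal U(W),\qquad W(a,b)=\frac{d_X(a,b)}{\xi_a+\xi_b}.
\]
Informally, a ball grows around each point $z$ at speed $\xi_z$, and clusters merge
when balls touch. Pulling back the speeds shows that this is a functor
$\sfunc:\minj\to\catp$. Each level is an analogue of the Boolean model of continuum
percolation \cite{mr}, with the data points as centers.
\end{example}

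\begin{remark}[\bf The couplings need not be compatible]\label{rem:couplings}
In these examples one family of labels serves all metrics on a given set. The
definition is strictly more general, in line with the distinction between
stochastic and realizable monotonicity \cite{fm}. Call a pair short if its length
is at most $1$. Return one block if $X$ has at least four points or three short
pairs. Otherwise return singletons, except that with two short pairs one of them,
chosen uniformly, is joined, and with one short pair it is joined with
probability $1/2$. This is a functor on $\minj$.

Now take three metrics on $\{1,2,3\}$ with distances $1,2,2$, each with a
different short pair. Any two map by the identity to a common metric with
distances $1,1,2$. In a simultaneous coupling, the three events that the short
pair is joined would therefore be disjoint, although each has probability $1/2$.
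\end{remark}

\section{Cut functions and test spaces}\label{sec:test}

\begin{definition}
The \textbf{cut function} of a random clustering functor, for $n\geq2$, is
\[
\eps_n(\delta)=\sup\big\{\Prob_Z(a\not\sim b):\ Z\in\mathcal M_n,\ a,b\in Z,\
d_Z(a,b)\leq\delta\big\}.
\]
\end{definition}

By functoriality, $\eps_2(\delta)$ is the probability that $\Delta_2(\delta)$ is
cut, and $\eps_n\leq\eps_2$. So in the upper bounds below, $\eps_n$ may be replaced
by this two-point probability. The functors of Example \ref{ex:perc} have
$\eps_n(1)=p$.

\begin{lemma}\label{lem:test}
Fix a random clustering functor on $\minj$, a space $X\in\mathcal M_n$ and
$q\in(0,1]$. Let $\mathcal F$ be a family of nonempty sets of pairs of $X$ with
$\sum_{F\in\mathcal F}q^{|F|}\leq1$. Let $H$ be a graph with edge set
$E\neq\emptyset$. Let $f$ be a random injection of its vertices into $X$,
independent of the partition of $X$, which sends edges to pairs of length at most
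$\delta$. Assume that
\begin{equation}\label{eq:spread}
\Prob\big(F\subseteq f(K)\big)\leq\big(|K|/|E|\big)^{|F|}
\qquad\text{for all $K\subseteq E$ and $F\in\mathcal F$.}
\end{equation}
Then the probability that some $F\in\mathcal F$ is contained in $f(E)$ and is cut
is at most $\eps_n(\delta)/q$.
\end{lemma}

\begin{proof}
Add isolated vertices until $H$ has $n$ vertices, and extend each value of $f$ to
a bijection. Give the vertex set the metric $\min(\delta\,d_H,D)$, where $d_H$ is
the path distance and $D=\max(\delta,\diam X)$. Call this test space $Z$. Every
value of $f$ is a morphism $Z\to X$.

Let $K\subseteq E$ be the set of edges cut by the random partition of $Z$, taken
independent of $f$, and let $\eta=|K|/|E|$. Then $\Ex\eta\leq\eps_n(\delta)$. For
each fixed value of $f$, functoriality gives a coupling in which every edge with
a cut image lies in $K$. The probability in the statement is therefore at most
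\[
\Prob\big(F\subseteq f(K)\text{ for some }F\in\mathcal F\big)
\leq\Ex\min\Big(1,\sum_{F\in\mathcal F}\eta^{|F|}\Big),
\]
where we conditioned on $K$ and used \eqref{eq:spread}. The minimum is at most
$\eta/q$. This is clear if $\eta\geq q$, and otherwise it follows from
$\eta^{|F|}\leq(\eta/q)\,q^{|F|}$.
\end{proof}

\begin{corollary}\label{cor:matching}
Let $M$ be a set of disjoint pairs in $X\in\mathcal M_n$, each of length at most
$\delta$. Let $q\in(0,1]$, and let $\mathcal F$ be a family of nonempty subsets of
$M$ with $\sum_{F\in\mathcal F}q^{|F|}\leq1$. Then some member of $\mathcal F$ is
cut with probability at most $\eps_n(\delta)/q$.
\end{corollary}

\begin{proof}
We may assume $M\neq\emptyset$. Let $H$ be the matching $M$, and let $f$ permute
its edges uniformly. Then $f(K)$ is a uniform subset of $M$ of size $|K|$, which
gives \eqref{eq:spread}.
\end{proof}

\section{Standard Clustering}\label{sec:standard}

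\subsection{The case of $\mgen$}
Let $\eps:[0,\infty)\to[0,1]$ be non-decreasing with $\eps(0)=0$, and let $T$ be
uniform on $(0,1)$. Declare $x\sim y$ when $\eps(u_X(x,y))<T$. This is single
linkage with a random threshold, and it defines a functor $\rfunc^\eps$ on $\mgen$.
Theorem \ref{thm:cm} is a $\{0,1\}$-valued case of the next result.

\begin{theorem}\label{thm:gen}
Every random clustering functor on $\mgen$ equals $\rfunc^\eps$, where
$\eps=\eps_2$.
\end{theorem}

\begin{proof}
Fix a space $X$.

\begin{claim}
Let $\{a,b\}$ be a tight pair of length $\delta$, and let $u_X(x,y)\geq\delta$. Then
$\Prob_X(a\not\sim b)=\eps(\delta)$, and almost surely $a\not\sim b$ implies
$x\not\sim y$.
\end{claim}

The relation $u_X<\delta$ is an equivalence relation that separates $a$ from $b$
and $x$ from $y$. A loopless graph with at most two edges is bipartite. So some
union $A$ of equivalence classes contains exactly one of $a,b$ and exactly one of
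$x,y$. Collapsing $A$ and $X\setminus A$ to points gives a morphism
$X\to\Delta_2(\delta)$. Hence the event $S$ that all pairs between $A$ and
$X\setminus A$ are cut has probability at least $\eps(\delta)$. But $S$ is contained
in the event $\{a\not\sim b\}$, whose probability is at most $\eps(\delta)$. The two
events thus agree almost surely. Since $S$ implies $x\not\sim y$, the claim
follows.

Let $\delta_1<\dots<\delta_s$ be the positive values of $u_X$. By the claim, up to
null sets, all tight pairs of length $\delta_j$ are cut on one event $S_j$ of
probability $\eps(\delta_j)$, and $S_1\subseteq\dots\subseteq S_s$. Suppose that
$u_X(x,y)=\delta_j$. On $S_j$ we have $x\not\sim y$, again by the claim. Off $S_j$,
no tight pair of length at most $\delta_j$ is cut, so $x\sim y$. This is the law of
$\rfunc^\eps$.
\end{proof}

\subsection{The case of $\minj$: chains}

\begin{definition}
A \textbf{$\delta$-chain} of length $k\geq1$ and width $m\geq1$ in $X$ is a sequence
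of disjoint $m$-element sets $L_0,\dots,L_k\subseteq X$ with
$\diam(L_{i-1}\cup L_i)\leq\delta$ for $1\leq i\leq k$. It \emph{joins} $x$ to $y$ if
$x\in L_0$ and $y\in L_k$. The standard chain $X_{k,m}$ consists of $k+1$ layers of
size $m$, with distance $\max(1,|i-i'|)$ between distinct points of $L_i$ and
$L_{i'}$.
\end{definition}

\begin{theorem}\label{thm:chain}
There is an absolute constant $C_0$ such that the following hold.
\begin{enumerate}
\item If a $\delta$-chain of length $k$ and width $m$ joins $x$ to $y$ in
$X\in\mathcal M_n$, then every random clustering functor on $\minj$ satisfies
\[
\Prob_X(x\not\sim y)\leq C_0\,k^{1/m}\,\eps_n(\delta).
\]
\item For all $k$, $m$ and $\eps\in(0,1]$, some random clustering functor on $\minj$
has $\eps_n(1)=\eps$ for all $n$, and separates $L_0$ from $L_k$ in $X_{k,m}$ with
probability at least $\frac13\min(1,k^{1/m}\eps)$.
\end{enumerate}
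\end{theorem}

\begin{proof}
For (2), let $p=\max(\eps,k^{-1/m})$. Apply $\mathfrak W_p$ with probability
$\eps/p=\min(1,k^{1/m}\eps)$, and apply $\rfunc_1$ otherwise. There are
$\lceil k/2\rceil$ disjoint pairs of consecutive layers. Under $\mathfrak W_p$ each
of them is entirely weak with probability $p^m\geq1/k$. So $\mathfrak W_p$ breaks
the chain with probability at least $1-e^{-1/2}>1/3$.

In (1), the difficulty is that the block of $x$ may fade out gradually along the
chain, without a clean break between two layers. We show that $m$ random strands
running through the chain are nevertheless all cut near one place.

Write $\eps=\eps_n(\delta)$, and let $\theta_i$ be the fraction of $L_i$ that lies in
the block of $x$. Order each layer uniformly at random,
$L_i=\{z_{i,1},\dots,z_{i,m}\}$, independently of the other layers and of the
partition. The $j$th \emph{strand} is the path $z_{0,j},\dots,z_{k,j}$, with edges
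$e_{i,j}=\{z_{i-1,j},z_{i,j}\}$.

\smallskip\noindent\emph{Step 1: a crude bound.}
Call $i\in\{1,\dots,k\}$ a \emph{crossing} if
$(\theta_{i-1}-\frac12)(\theta_i-\frac12)\leq0$. We show that for every nonempty
$J\subseteq\{1,\dots,k\}$,
\begin{equation}\label{eq:crude}
\Prob(J\text{ contains a crossing})\leq96\,|J|^{4/m}\,\eps.
\end{equation}
Condition on a partition with a crossing $i\in J$. Each $e_{i,j}$ is cut with
probability at least
\[
\theta_{i-1}(1-\theta_i)+\theta_i(1-\theta_{i-1})
=\tfrac12-2(\theta_{i-1}-\tfrac12)(\theta_i-\tfrac12)\geq\tfrac12.
\]
Hence, with probability at least $1/3$, at least $m/4$ of the edges
$e_{i,1},\dots,e_{i,m}$ are cut.

Now condition on the orderings instead. The edges $e_{i,j}$ with $i$ of a fixed
parity are disjoint. Consider all subsets of size at least $m/4$ of the sets
$\{e_{i,1},\dots,e_{i,m}\}$, for $i\in J$ of that parity. There are at most $|J|2^m$
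of them. By Corollary \ref{cor:matching} with $q=(|J|2^m)^{-4/m}$, one of them is
cut with probability at most $16|J|^{4/m}\eps$. Summing over the two parities and
multiplying by $3$ gives \eqref{eq:crude}.

\smallskip\noindent\emph{Step 2: the ends of the chain.}
Put $w=4m$, and let $J$ consist of the $i\in\{1,\dots,k\}$ with $i\leq3w$ or
$i>k-3w$. Let $\mathcal G$ be the event that $\theta_0>\frac12>\theta_k$ and $J$
contains no crossing.

If $\theta_0\leq\frac12$, then $x$ is cut from at least half of $L_0$. If
$x\not\sim y$ and $\theta_k\geq\frac12$, then $y$ is cut from at least half of $L_k$.
By Markov's inequality each of these has probability at most $2\eps$. Since
$|J|\leq24m\leq24^m$, \eqref{eq:crude} gives
\[
\Prob_X(x\not\sim y)\leq(4+96\cdot24^4)\,\eps+\Prob(\mathcal G).
\]
It remains to prove $\Prob(\mathcal G)\leq128\,k^{1/m}\eps$. We may assume $k>6w$,
since otherwise $\mathcal G$ is empty. On $\mathcal G$ we have $\theta_i>\frac12$ for
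$i\leq3w$ and $\theta_i<\frac12$ for $i\geq k-3w$.

\smallskip\noindent\emph{Step 3: all strands are cut near one place.}
Let $\mathcal F$ be the family of sets $\{e_{i_1,1},\dots,e_{i_m,m}\}$ such that
$\sum_j|i_j-c|<w$ for some integer $c\in[3w,k-3w]$. Since
$\sum_{v\in\mathbb Z^m}2^{-\|v\|_1}=3^m$, we have
\begin{equation}\label{eq:count}
|\mathcal F|\leq k\,2^w3^m=k\,48^m.
\end{equation}
Condition on a partition in $\mathcal G$, and choose $c\in\{0,\dots,k+1\}$ to
maximize $\sum_{i<c}(\theta_i-\frac12)$. Then $3w<c\leq k-3w$. By maximality, for
$1\leq t\leq w$ the mean of $\theta_{c-t},\dots,\theta_{c-1}$ is at least $\frac12$,
and the mean of $\theta_c,\dots,\theta_{c+t-1}$ is at most $\frac12$.

Let $\tau_j$ be the minimum of $w$ and the numbers $|i-c|$ for which $e_{i,j}$ is
cut. If $\tau_j\geq t$, then the independent random points
$z_{c-t,j},\dots,z_{c+t-1,j}$ lie either all inside or all outside the block of
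$x$. The inequality of arithmetic and geometric means gives
\[
\Prob(\tau_j\geq t)\leq\prod_{i=c}^{c+t-1}\theta_i+\prod_{i=c-t}^{c-1}(1-\theta_i)
\leq2\cdot2^{-t}.
\]
So $\Ex\tau_j\leq2$, and $\sum_j\tau_j<4m=w$ with probability at least $\frac12$.
When this happens, some member of $\mathcal F$ is cut.

\smallskip\noindent\emph{Step 4: the test space.}
Fix the orderings. Let $\ell=\lfloor k/w\rfloor-1$, and let $H$ be the disjoint union
of $m\ell$ paths with $w$ vertices each. Choose independent uniform offsets
$o_1,\dots,o_m\in\{0,\dots,w-1\}$. Divide the points $z_{i,j}$ with
$o_j\leq i<o_j+\ell w$ into $\ell$ \emph{slots}, each made of $w$ consecutive points
of strand $j$. These indices are at most $k$, and they include all of $[w,k-2w]$.
Let $f$ lay the paths of $H$ along the slots, according to a uniform random
bijection independent of the offsets.

Take $F=\{e_{i_1,1},\dots,e_{i_m,m}\}\in\mathcal F$, so that $2w<i_j<k-2w$ for all $j$.
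Let $r_j\in\{0,\dots,w-1\}$ be the residue of $i_j-o_j$ modulo $w$, and let $\pi_j$ be
the path laid in the slot containing $z_{i_j,j}$. If $r_j=0$, then $e_{i_j,j}$ runs
between two slots and is not in $f(E)$. Otherwise it is the image of the $r_j$th
edge of $\pi_j$. The $r_j$ are independent and uniform, so
\begin{equation}\label{eq:cover}
\Prob\big(F\subseteq f(E)\big)=(1-1/w)^m\geq\tfrac34.
\end{equation}
Whatever the offsets are, $(\pi_1,\dots,\pi_m)$ is a uniform sample of paths without
replacement. For $K\subseteq E$, Maclaurin's inequality for elementary symmetric
means therefore gives
\[
\Prob\big(F\subseteq f(K)\big)=\Ex\prod_{j=1}^m\frac{|K\cap\pi_j|}{w}
\leq\Big(\frac{|K|}{m\ell w}\Big)^m\leq\Big(\frac{|K|}{|E|}\Big)^m.
\]
By \eqref{eq:count}, Lemma \ref{lem:test} applies with $q=1/(48k^{1/m})$. Averaging
over the orderings, the probability that some member of $\mathcal F$ lies in $f(E)$
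and is cut is at most $48k^{1/m}\eps$. By Step 3 and \eqref{eq:cover}, the same
probability is at least $\frac12\cdot\frac34\,\Prob(\mathcal G)$. Hence
$\Prob(\mathcal G)\leq128\,k^{1/m}\eps$.
\end{proof}

\subsection{Functors on $\minj$ and density}
A scheme that is sensitive to density may cut isolated pairs on purpose, and then
$\eps_n(\delta)=1$. Theorem \ref{thm:chain} still constrains it, with a clique in
place of the isolated pair.

\begin{corollary}\label{cor:density}
Suppose that a random clustering functor on $\minj$ cuts a given pair in
$\Delta_{2t}(\delta)$ with probability $\eps$. If a $\delta$-chain of length $k$ and
width $tm$ joins $x$ to $y$ in $X$, then $\Prob_X(x\not\sim y)\leq C_0k^{1/m}\eps$.
\end{corollary}

\begin{proof}
For a space $Z$, let $Z^+=Z\times\{1,\dots,t\}$, with distance
$\max(d_Z(a,b),\delta)$ between distinct points $(a,i)$ and $(b,j)$. Clustering $Z^+$
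and restricting to $Z\times\{1\}$ defines a new functor. It has $\eps_2(\delta)=\eps$,
because $\Delta_2(\delta)^+=\Delta_{2t}(\delta)$. Apply Theorem \ref{thm:chain} to it
on $Z=X_{k,m}$ with distances scaled by $\delta$. The result follows because $Z^+$
maps onto the given chain by a morphism of $\minj$, which can be chosen to send
points of $Z\times\{1\}$ in the two end layers to $x$ and $y$.
\end{proof}

\subsection{A percolation criterion}
Let $G$ be a connected graph with at least two vertices. Let $q(G)$ be the largest
$q\leq\frac12$ such that, when edges are deleted independently with probability
$q$, each pair of vertices remains connected with probability at least $\frac12$.
By continuity $q(G)>0$.

\begin{theorem}\label{thm:perc}
Let $G$ have maximum degree $\chi-1$.
\begin{enumerate}
\item If the vertices of $G$ lie in $X\in\mathcal M_n$ and its edges have length at
most $\delta$, then every random clustering functor on $\minj$ satisfies, for all
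vertices $x,y$,
\[
\Prob_X(x\not\sim y)\leq\big(2^{19}/q(G)\big)^{\chi}\,\eps_n(\delta).
\]
\item If $X$ is $G$ with its path metric, then some random clustering functor on
$\minj$ and some vertices $x,y$ satisfy
$\Prob_X(x\not\sim y)\geq\eps_n(1)/(2q(G))>0$.
\end{enumerate}
\end{theorem}

Thus, on a family of graphs of bounded degree, every functor obeys a uniform bound
$\Prob_G(x\not\sim y)\leq C\eps_n(1)$ if and only if $q(G)$ is bounded away from zero.

We need the following case of a result of Easo, Severo and Tassion. The deduction
of \eqref{eq:bonds} from it is also their argument, run on a finite graph.

\begin{lemma}[{\cite[Proposition 3]{est}}]\label{lem:est}
In a finite connected graph, retain the edges independently, each with probability
at least $\frac12$. Let $B$ be a set of vertices such that every vertex is connected
to $B$ with probability at least $\frac12$. Then any given vertex is connected to all
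of $B$ with probability at least $2^{-18|B|}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:perc}]
Write $q=q(G)$. If $q<\frac12$, then $\mathfrak B_q$ cuts some pair with probability
exactly $\frac12$. If $q=\frac12$, use the partition into singletons. This proves (2).

For (1), let $x\neq y$. A \emph{bond} is a minimal set $\Pi$ of edges of $G$ separating
$x$ from $y$. It is the edge boundary of a vertex set $A$ with $x\in A$ and
$y\notin A$, where both $A$ and its complement induce connected subgraphs. We claim
that
\begin{equation}\label{eq:bonds}
\sum_{\Pi}(2^{-18}q)^{|\Pi|}\leq1.
\end{equation}
Delete edges independently with probability $q$. Given $\Pi$, let $B$ be the set of
its endpoints in $A$. A vertex of $A$ that is connected to $y$ is connected to $B$
within $A$, so Lemma \ref{lem:est} applies to the subgraph induced by $A$. Hence, with
probability at least $(2^{-18}q)^{|\Pi|}$, all of $\Pi$ is deleted and $x$ is connected
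to all of $B$. On this event the cluster of $x$ contains $B$ and is contained in $A$.
After that cluster is removed from $G$, the component of $y$ is exactly the
complement of $A$. The events belonging to different bonds are therefore disjoint,
which proves \eqref{eq:bonds}.

By Vizing's theorem, the edges of $G$ split into matchings $M_1,\dots,M_\chi$. Let
$\mathcal F_i$ consist of the sets $\Pi\cap M_i$, where $\Pi$ is a bond with
$|\Pi\cap M_i|\geq|\Pi|/\chi$. For $q'=(2^{-18}q)^\chi$, \eqref{eq:bonds} gives
$\sum_{F\in\mathcal F_i}(q')^{|F|}\leq1$. If the functor separates $x$ from $y$, then it
cuts a bond, and hence a member of some $\mathcal F_i$. By Corollary
\ref{cor:matching} this has probability at most $\chi\,\eps_n(\delta)/q'$. Finally,
$\chi\leq2^\chi$.
\end{proof}

\begin{corollary}\label{cor:grid}
There is an absolute constant $C_1$ such that, for $X=\{1,\dots,L\}^2\subset\R^2$
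with $L\geq2$, every random clustering functor on $\minj$ satisfies
$\Prob_X(x\not\sim y)\leq C_1\eps_{L^2}(1)$ for all $x,y\in X$.
\end{corollary}

\begin{proof}
We use the classical Peierls count (see \cite[\S1.4]{grimmett}) in the grid graph
$G$. A bond with $s$ edges is dual to a path or cycle of length $s$, which passes
within distance $O(s)$ of $x$ or $y$. Indeed, this is trivial if $s\geq L$. If $s<L$,
the bond misses some row and some column, so all rows and columns that it misses lie
on one side of it. It then meets both the row and the column of one of $x,y$. Hence
there are $O(s^23^s)$ bonds of size $s$, and $q(G)$ is bounded below independently of
$L$.
\end{proof}

By contrast, a randomly translated tiling by squares of side $\ell$ cuts each grid
edge with probability $1/\ell$, and always separates distant points.

\begin{remark}
Some dependence on the degree is needed in Theorem \ref{thm:perc}. A string of
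$k\geq2$ sufficiently large cliques, with consecutive ones sharing one vertex, has
$q(G)=\frac12$. Isolate each point independently with probability $1/k$, and apply
$\rfunc_1$ to the rest. This functor has $\eps_n(1)\leq2/k$, and it separates the ends
of the string with probability at least $\frac12$.
\end{remark}

\section{Hierarchical Clustering}\label{sec:hier}

\begin{definition}
Let $\hfunc$ assign a random ultrametric $h_X$ to each space $X$. Its
\textbf{distortion} $\dis_n(\hfunc)$ is the infimum of $\beta/\alpha$ over all
$0<\alpha\leq\beta<\infty$ such that
\begin{equation}\label{eq:dis}
\alpha\,d_X\leq\Ex h_X\leq\beta\,d_X\qquad\text{for every }X\in\mathcal M_n.
\end{equation}
\end{definition}

As in Theorem \ref{thm:frt}, the constants may depend on $n$ but are shared by all
$n$-point spaces. Our lower bounds do not assume that $h_X\geq\alpha d_X$ almost
surely.

\subsection{Functoriality over $\mgen$: a classification}

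\begin{theorem}\label{thm:gen-h}
The random hierarchical functors on $\mgen$ are exactly the schemes for which $h_X$
has the law of $\phi\circ u_X$. Here $(\phi(\delta))_{\delta\geq0}$ is a stochastic
process that does not depend on $X$, with $\phi(0)=0$ and
$\phi(\delta)\leq\phi(\delta')$ almost surely whenever $\delta\leq\delta'$.
\end{theorem}

\begin{proof}
These schemes are functors, since morphisms do not increase single linkage
distances. Conversely, let $\hfunc$ be a functor. For each rational $r\geq0$ the
relation $h_X\leq r$ defines a random clustering functor, to which Theorem
\ref{thm:gen} applies. It follows that the law of $h_X(x,y)$ depends only on the
number $u_X(x,y)$. It also follows that almost surely $h_X=\phi_X\circ u_X$, for a
random non-decreasing function $\phi_X$ on the set of values of $u_X$.

Given $X$ and $Y$, let $Z$ be their disjoint union, with all cross distances equal to
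a number larger than both diameters. Then $u_Z$ restricts to $u_X$ and to $u_Y$. The
inclusion of $X$ gives a coupling with $h_Z\leq h_X$ on $X\times X$. Corresponding
entries have the same law, so they are almost surely equal. The same holds for $Y$.
Thus $\phi_X$ and $\phi_Y$ have the same joint law on their common arguments. Every
finite set of positive numbers occurs among the values of some $u_X$, so Kolmogorov's
extension theorem provides $\phi$.
\end{proof}

\begin{corollary}\label{cor:gen}
The least value of $\dis_n$ among random hierarchical functors on $\mgen$ is $n-1$.
\end{corollary}

\begin{proof}
Single linkage has distortion at most $n-1$. The spaces $\{1,\dots,n\}\subset\R$ and
$\Delta_n(1)$ have the same single linkage ultrametric, and hence the same output. So
\eqref{eq:dis} forces $\alpha(n-1)\leq\beta$.
\end{proof}

\subsection{Functoriality over $\minj$: the optimal distortion}

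\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that every random hierarchical functor
$\hfunc$ on $\minj$ satisfies
\[
\dis_n(\hfunc)\geq c_0\,\frac{n}{\log_2n}\qquad\text{for all }n\geq2.
\]
The random speeds functor of Example \ref{ex:speeds} satisfies
\[
\dis_n(\sfunc)\leq(4+o(1))\,\frac{n}{\log_2n}.
\]
\end{theorem}

\begin{proof}
\emph{The lower bound.} Assume \eqref{eq:dis}, and let $\eps_n^r$ be the cut function
of the partitions at level $r$. We first show that
\begin{equation}\label{eq:levels}
\int_0^\infty\eps_n^r(\delta)\,dr\leq\beta\delta.
\end{equation}
For $D\geq\delta$, let $Z_D\in\mathcal M_n$ have one pair $\{a,b\}$ at distance $\delta$
and all other pairs at distance $D$. Any pair of length at most $\delta$ in an
$n$-point space is the image of $\{a,b\}$ under a morphism from $Z_D$, once $D$ is
large. The identity $Z_{D'}\to Z_D$ is a morphism for $D'\geq D$. Therefore
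$\Prob(h_{Z_D}(a,b)>r)$ increases to $\eps_n^r(\delta)$ as $D\to\infty$. Its integral
over $r$ is $\Ex h_{Z_D}(a,b)\leq\beta\delta$, and monotone convergence gives
\eqref{eq:levels}.

Since $\dis_n\geq1$, we may assume $n\geq6$. Let $X=\{1,\dots,n\}\subset\R$, and put
$m=\lceil\log_2n\rceil$ and $k=\lfloor n/m\rfloor-1\geq1$. Let $L_0,\dots,L_{k-1}$ be the
first $k$ disjoint runs of $m$ consecutive points, and let $L_k$ consist of the last
$m$ points. This is a $3m$-chain joining $1$ to $n$, and $k^{1/m}\leq2$. Theorem
\ref{thm:chain} at each level, followed by \eqref{eq:levels}, yields
\[
\alpha(n-1)\leq\Ex h_X(1,n)=\int_0^\infty\Prob\big(h_X(1,n)>r\big)\,dr
\leq2C_0\int_0^\infty\eps_n^r(3m)\,dr\leq6C_0\,m\beta.
\]

\smallskip\noindent\emph{The upper bound.} For $\sfunc$ and distinct points $x,y$,
\[
\Ex h_X(x,y)\leq d_X(x,y)\,\Ex\frac1{\xi_x+\xi_y}=(2\ln2)\,d_X(x,y).
\]
In the other direction, we show that for every integer $N\geq1$,
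\begin{equation}\label{eq:tail}
\Prob\Big(h_X(x,y)\leq\frac{d_X(x,y)}{2N}\Big)\leq\exp\big(-Ne^{-n/N}\big).
\end{equation}
By scaling, assume $d_X(x,y)=1$. Put $\lambda=1/(2N)$ and $g(z)=d_X(x,z)$. Call
$t\in(0,1)$ \emph{free} if $\lambda\xi_z<|g(z)-t|$ for all $z\in X$. If $t$ is free, then
every sequence from $x$ to $y$ has consecutive terms $a,b$ with $g(a)<t<g(b)$, and
\[
d_X(a,b)\geq g(b)-g(a)>\lambda(\xi_a+\xi_b).
\]
So $h_X(x,y)>\lambda$ as soon as one free point exists.

The probability that $t$ is free is $e^{-\Phi(t)}$, where
\[
\Phi(t)=\sum_{z\in X}\max\Big(0,\ \ln\frac{\lambda}{|g(z)-t|}\Big),
\qquad\int_\R\Phi(t)\,dt=2\lambda n=\frac nN.
\]
By averaging, there is $s\in(0,1/N)$ such that the points $t_i=s+i/N$, $0\leq i<N$,
satisfy $\frac1N\sum_i\Phi(t_i)\leq n/N$. Whether $t_i$ is free depends only on the
speeds of the points $z$ with $|g(z)-t_i|<\lambda$. These sets of points are disjoint,
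so the $N$ events are independent. By Jensen's inequality, the probability that no
$t_i$ is free is at most
\[
\exp\Big(-\sum_ie^{-\Phi(t_i)}\Big)\leq\exp\big(-Ne^{-n/N}\big).
\]
This proves \eqref{eq:tail}.

For large $n$ take $N=\lceil n/(\ln n-3\ln\ln n)\rceil$, so that
$Ne^{-n/N}\geq(\ln n)^2$. Then \eqref{eq:dis} holds with $\beta=2\ln2$ and
$\alpha=(1-o(1))\ln n/(2n)$.
\end{proof}

\begin{remark}\label{rem:whp}
With this choice of $N$, a union bound gives $2Nh_X\geq d_X$ on all pairs at once,
with probability at least $1-n^{2-\ln n}$. So the rescaled functor dominates the
metric, as in Theorem \ref{thm:frt}, with high probability.
\end{remark}

\subsection{Functoriality in the mean}
Call a scheme \emph{functorial in the mean} if $\rho_X=\Ex h_X$ is finite and
satisfies $\rho_Y(f(a),f(b))\leq\rho_X(a,b)$ for all morphisms $f:X\to Y$ of $\minj$.
No coupling is required.

The possible means are exactly the $\ell_1$-pseudometrics, that is, the nonnegative
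combinations of cut pseudometrics \cite{dl}. Indeed, every ultrametric is such a
combination, and every multiple of a cut pseudometric is an ultrametric. The next
result therefore says that Bourgain's embedding into $\ell_1$ with distortion
$O(\log n)$ \cite{bourgain} has no monotone version. It also shows that Theorem
\ref{thm:main} depends on joint laws, and not only on means.

\begin{theorem}\label{thm:mean}
Let $n\geq2$ and $\gamma=\log_6(4/3)>0.16$. Every scheme that is functorial in the mean
has $\dis_n\geq\frac34n^\gamma$. Some such scheme has $\dis_n\leq4n^{2/3}(\ln n)^{1/3}$.
\end{theorem}

\begin{proof}
\emph{The lower bound.} We use recursive replacement of edges, a standard device in
embedding theory (see \cite{lr}). For a graph $G$ with at most $n$ vertices, add
isolated vertices until there are $n$, take the metric $\min(d_G,n)$, and write
$\rho_G$ for the mean output. An inclusion of graphs extends to a morphism of these
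spaces.

For each $j$ with $6^j<n$, we construct a connected graph $G_j$ with $6^j$ edges and
two terminals $s,t$ such that
\[
d_{G_j}(s,t)=2^j,\qquad\rho_{G_j}(s,t)\leq\beta(3/2)^j.
\]
Let $G_0$ be an edge. To get $G_{j+1}$, take $K_{2,3}$ with sides $\{a_1,a_2\}$ and
$\{b_1,b_2,b_3\}$, and replace each edge by a copy of $G_j$ attached at its terminals.
Write $\rho=\rho_{G_{j+1}}$. Then
\[
\rho(a_1,a_2)+\sum_{i<i'}\rho(b_i,b_{i'})\leq\sum_{i,i'}\rho(a_i,b_{i'})
\leq6\beta(3/2)^j.
\]
The first step is the pentagonal inequality, which holds for every cut \cite{dl}, and
the second is functoriality in the mean. One of the four pairs on the left thus has
$\rho\leq\beta(3/2)^{j+1}$. Each is at distance $2^{j+1}$, so that pair can serve as
the new terminals. For the largest admissible $j$ we have $6^{j+1}\geq n$, and so
$\beta/\alpha\geq(4/3)^j\geq\frac34n^\gamma$.

\smallskip\noindent\emph{The upper bound.} For $\psi:X\to\R$ let
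\[
\mathcal E_X(\psi)=\sum_{\{a,b\}}\frac{(\psi(a)-\psi(b))^2}{d_X(a,b)^3},\qquad
R_X(x,y)=\max_{\mathcal E_X(\psi)\leq1}(\psi(x)-\psi(y))^2.
\]
Thus $R_X$ is the effective resistance for the conductances $d_X^{-3}$. The metric
$R_X^{1/2}$ is Euclidean. By Schoenberg's theorem so is its power $\rho_X=R_X^{1/3}$,
which is therefore an $\ell_1$-metric \cite{dl}. For a morphism $f:X\to Y$ of $\minj$ we
have $\mathcal E_X(\psi\circ f)\leq\mathcal E_Y(\psi)$, so $\rho$ is monotone. Clearly
$\rho_X\leq d_X$.

To bound $\rho_X(x,y)$ from below, scale so that $d_X(x,y)=1$, and put
$g(z)=d_X(x,z)$. Call $t\in(0,1)$ \emph{sparse} if $|g^{-1}(I)|\leq4n|I|$ for every open
interval $I\ni t$. A compact set of non-sparse points is covered by finitely many
intervals that violate this bound, and these can be chosen so that no point lies in
three of them. Their total length is then at most $2n/(4n)$. So the set $S$ of sparse
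points has measure at least $\frac12$.

Let $\psi(z)$ be the measure of $S\cap[0,g(z)]$, so that $\psi(y)-\psi(x)\geq\frac12$.
Since $|\psi(a)-\psi(b)|\leq|g(a)-g(b)|\leq d_X(a,b)$,
\[
\mathcal E_X(\psi)\leq\sum_{g(a)<g(b)}\frac{\psi(b)-\psi(a)}{(g(b)-g(a))^2}
=\int_S\ \sum_{g(a)<t<g(b)}\frac1{(g(b)-g(a))^2}\,dt.
\]
Fix $t\in S$ and order the points by $g$. If $a$ is the $i$th point to the left of $t$
and $b$ is the $j$th to the right, sparseness gives $g(b)-g(a)\geq(i+j)/(4n)$. The
integrand is thus at most $16n^2\sum_{i+j\leq n}(i+j)^{-2}\leq16n^2\ln n$. Hence
$R_X(x,y)\geq1/(64n^2\ln n)$, and taking cube roots finishes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

The random partitions behind Theorem \ref{thm:frt} cut many nearby pairs in a
coordinated way. A functor has little room for such coordination, because it must
also cut every sparse space that maps into the data, and it cannot tell how that
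space is placed there. This is why independent labels on the points are optimal up
to constants in Theorems \ref{thm:chain} and \ref{thm:main}, although by Remark
\ref{rem:couplings} not every functor arises from labels.

Several questions remain. The constants in Theorem \ref{thm:main} do not match, and we
have not tried to optimize $c_0$. We do not know whether distortion $o(n)$ is possible
if the domination in Remark \ref{rem:whp} must hold with probability one. Theorem
\ref{thm:mean} leaves the exponent for functoriality in the mean between
$\log_6(4/3)$ and $2/3$. Finally, a criterion like Theorem \ref{thm:perc} for graphs of
unbounded degree would identify all the configurations that no functorial scheme can
break.

\end{document}
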